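\documentclass[11pt]{article}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{setspace}
\usepackage[margin=1.1in]{geometry}

\newtheoremstyle{dotless}{}{}{}{}{\bfseries}{}{ }{}
\theoremstyle{dotless}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{ax}{Axiom}
\newtheorem{innernewax}{Axiom}
\newenvironment{newax}[1]
  {\renewcommand\theinnernewax{#1}\innernewax}
  {\endinnernewax}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sm}{\setminus}
\newcommand{\noi}{\noindent}
\renewcommand{\qed}{\hfill\vrule height6pt width6pt depth0pt}

\title{A short proof of a characterization of lexicographic preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}\noi Goswami, Mitra and Sen proved that a complete and transitive preference on $\R^n_+$, $n\geq 3$, is lexicographic if and only if it satisfies nonreversibility under additional attributes and each of its induced preferences on two attributes satisfies strong monotonicity, mild continuity and inclusion of marginally improved alternatives (IMIA) for closed unhappy sets. This paper gives a short, self-contained proof of their theorem. It has three steps: (i) with two attributes, a tie between distinct alternatives would produce a closed lower contour set that violates IMIA, (ii) once ties are excluded, connectedness forces every tradeoff to be resolved in favor of the same attribute and (iii) the ranking of the unit vectors orders the attributes, after which an induction finishes the proof. The argument also shows that, given the other axioms, IMIA can be replaced by the absence of ties in the induced preferences.
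\end{abstract}

\noi{\bf Keywords:} lexicographic preferences; mild continuity; unhappy set; indifference; connectedness

\section{Introduction}

Suppose an individual has to rank alternatives, each described by the levels of $n$ attributes. Her preference is lexicographic if she goes through the attributes in a fixed order and settles each comparison at the first attribute where the two alternatives differ. Such a preference has two conspicuous properties. It has no ties, meaning that she is never indifferent between distinct alternatives. It also resolves all tradeoffs between two given attributes in the same way, whatever the amounts involved. This paper uses a link between these two properties to simplify the proof of a known characterization.

The axiomatic study of lexicographic preferences goes back to Fishburn (1975), who adapted the method of Arrow (1951). His central axiom is noncompensation: the ranking of two alternatives depends only on which attributes favor each of them. Mitra and Sen (2014a) gave another proof of Fishburn's theorem. Petri and Voorneveld (2016) combined noncompensation with a robustness axiom, and Lahiri (2025) used a related independence condition in a setting where the order of the attributes is given.

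Goswami, Mitra and Sen (2022), henceforth GMS, obtained a characterization on $\R^n_+$ that does not assume noncompensation.\footnote{Numbered statements of GMS are cited from the version of July 31, 2021, arXiv:2108.03280.} Three of their axioms concern the preferences induced on pairs of attributes. These are strong monotonicity, mild continuity, and a condition on closed unhappy sets called inclusion of marginally improved alternatives (IMIA). The fourth, nonreversibility under additional attributes (NRAA), relates the induced preferences to the original one. The proof of GMS is the only earlier proof of their theorem known to us. We prove the same theorem, under the same assumptions, by a shorter route.

\subsection{Use of connectedness}

Most of the work in GMS goes into the case of two attributes. They show that the closure of each lower contour set is an unhappy set, prove that the relevant closed unhappy sets are strips with a common direction, and then compute the width of these strips.

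This description can be bypassed. Call a pair $(x,y)$ a tradeoff if $x$ has more of attribute $1$ and $y$ has more of attribute $2$. The tradeoffs form a convex set. By mild continuity, those won by $x$ form an open subset of it, and so do those won by $y$. If there are no ties, one of the two subsets must therefore be empty. The idea of splitting a connected set of pairs according to the direction of preference is classical and goes back to Eilenberg (1941).

Thus IMIA is needed only to exclude ties. Our main observation is that, for a strong monotone and mildly continuous preference on $\R^2_+$, the lower contour set at a tie is closed. IMIA then applies to this set, and it fails at the tied pair itself.

\subsection{The results}

Lemmas \ref{tie} and \ref{conn} carry out the two steps above. They yield the GMS characterizations of lexicographic preferences on $\R^2_+$ (Theorem \ref{two}) and of pairwise lexicographic preferences (Theorem \ref{pair}). For the main result (Theorem \ref{main}) one also needs an order of importance on all attributes. GMS build it from the pairs and prove it transitive. We read it off from the individual's ranking of the unit vectors, which is transitive by assumption. Table 1 compares the two proofs.

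\begin{center}
\begin{minipage}{\textwidth}
\centering
{\bf Table 1 The two proofs of the main result}\par\smallskip
{\small
\begin{tabular}{|p{3.3cm}|p{5.8cm}|p{4.6cm}|}
\hline
Task & GMS & This paper\\
\hline
Find a closed unhappy set & Boundaries and closures (Propositions 1 and 2, Corollary 2) & The lower contour set at a tie (Lemma \ref{tie})\\
\hline
Use IMIA & Least upper bounds of sections, reduction to strips (Lemmas A1 and 2) & One application, to the tied pair (Lemma \ref{tie})\\
\hline
Find the leading attribute of a pair & Direction and width of the strips (Lemma 2, proof of Theorem 1) & A convex set is connected (Lemma \ref{conn})\\
\hline
Order all attributes & Transitivity of pairwise importance (Lemma 3, Observation 1) & Rank the unit vectors\\
\hline
Pass from two attributes to $n$ & Chain of intermediate alternatives & The same idea, as an induction\\
\hline
\end{tabular}}
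\end{minipage}
\end{center}

Two parts of our proof follow GMS: the check that lexicographic preferences satisfy the axioms, and the last row of the table. Both are proved here in full. The only outside fact used in the proof is that a convex subset of a Euclidean space is connected.

Section \ref{frame} fixes the framework. Section \ref{sectwo} treats two attributes and Section \ref{secmore} the general case. Section \ref{disc} records what the proof shows about the axioms. The three lemmas are proved in the Appendix.

\section{The analytical framework}\label{frame}

The definitions in Sections \ref{frame}--\ref{secmore} and Axioms \ref{mon}--\ref{nraa} are those of GMS. The attributes are $N=\{1,\ldots,n\}$ and the alternatives are the points of $X=\R^n_+$, with the relative Euclidean topology. For $S\subseteq N$, the vector $x^S$ lists the coordinates of $x$ in $S$, so that $x=(x^S,x^{N\sm S})$. The notation $x\geq y$ means that $x_i\geq y_i$ for every $i$, and $x>y$ that $x_i>y_i$ for every $i$.

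The preference $\succsim$ is always a complete and transitive relation on $X$, with strict part $\succ$ and symmetric part $\sim$. It is {\it strong monotone} if $x\geq y$ and $x\neq y$ together imply $x\succ y$. The {\it lower contour set} of $x$ is $L(x)=\{y\in X\mid x\succsim y\}$. By a {\it tie} we mean a pair $x\neq y$ with $x\sim y$.

\begin{defn}
The preference $\succsim$ is {\it lexicographic} if the attributes can be listed in an order such that $x\succ y$ holds exactly when $x\neq y$ and $x_i>y_i$ for the first attribute $i$ in the list at which $x$ and $y$ differ. Attributes earlier in the list are called more important.
\end{defn}

\subsection{Some useful concepts}

\begin{defn}
Alternatives $x$ and $y$ are {\it totally different} if they agree in no coordinate. The preference is {\it mildly continuous} if, whenever $x\succ y$ and $x,y$ are totally different, there are neighborhoods $U$ of $x$ and $V$ of $y$ such that $u\succ v$ for all $u\in U$ and $v\in V$.
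\end{defn}

\begin{defn}
A set $A\subseteq X$ is {\it unhappy} if $b\succ a$ whenever $a\in A$ and $b\in X\sm A$.\footnote{The notion is due to Mitra and Sen (2014b).}
\end{defn}

An unhappy set that contains $x$ contains all of $L(x)$. Moreover $L(x)$ is itself unhappy, since $b\succ x\succsim a$ for $a\in L(x)$ and $b\notin L(x)$.

\begin{defn}
For nonempty $S\subseteq N$, the {\it induced preference} $\succsim_S$ on $\R^{|S|}_+$ is given by
$$x^S\succsim_S y^S\iff (x^S,0^{N\sm S})\succsim (y^S,0^{N\sm S}).$$
\end{defn}

Induced preferences inherit completeness and transitivity.

\section{Lexicographic preferences with two attributes}\label{sectwo}

In this section $X=\R^2_+$.

\subsection{Inclusion of marginally improved alternatives}

\begin{defn}\label{dimia}
An unhappy set $A$ satisfies {\it inclusion of marginally improved alternatives} (IMIA) if, for all totally different $x,y\in A$:
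\begin{enumerate}[(i)]
\item when $y>x$, the set $A$ contains some $z$ with $y>z>x$;
\item when $x_1>y_1$ and $y_2>x_2$, it contains some $(x_1,t)$ with $x_2<t<y_2$;
\item when $y_1>x_1$ and $x_2>y_2$, it contains some $(t,x_2)$ with $x_1<t<y_1$.
\end{enumerate}
\end{defn}

\begin{lem}\label{nec}
{\it A lexicographic preference on $\R^2_+$ is strong monotone and mildly continuous, and its closed unhappy sets satisfy IMIA.}
\end{lem}
\noi{\bf Proof} Given in the Appendix. \qed

\subsection{Ties and tradeoffs}

The next two lemmas give the converse. The first covers preferences with a tie and the second those without one.

\begin{lem}\label{tie}
{\it Let $\succsim$ be a complete, transitive, strong monotone and mildly continuous preference on $\R^2_+$. If $x\sim y$ and $x\neq y$, then the unhappy set $L(x)$ is closed and violates IMIA.}\footnote{GMS note this violation for perfect substitutes (their Example 7), where the preference is continuous. The new point is that mild continuity suffices to make the set closed.}
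\end{lem}
\noi{\bf Proof} Given in the Appendix. \qed

\begin{lem}\label{conn}
{\it A complete, transitive, strong monotone and mildly continuous preference on $\R^2_+$ that has no ties is lexicographic.}
\end{lem}
\noi{\bf Proof} Given in the Appendix. \qed

\begin{thm}\label{two}
(GMS) {\it For a complete and transitive preference on $\R^2_+$ to be lexicographic, it is necessary and sufficient that it be strong monotone and mildly continuous and that all its closed unhappy sets satisfy IMIA.}
\end{thm}
\noi{\bf Proof} Necessity is Lemma \ref{nec}. Under the three conditions there are no ties by Lemma \ref{tie}, so Lemma \ref{conn} gives sufficiency. \qed

\section{Lexicographic preferences with more than two attributes}\label{secmore}

\subsection{Pairwise lexicographic preferences}

A preference on $\R^n_+$ is {\it pairwise lexicographic} if $\succsim_S$ is lexicographic for each two-element set $S\subseteq N$. The first three axioms are imposed on each such $S$.

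\begin{ax}\label{mon}
Whenever $|S|=2$, the preference $\succsim_S$ is strong monotone.
\end{ax}

\begin{ax}\label{mild}
Whenever $|S|=2$, the preference $\succsim_S$ is mildly continuous.
\end{ax}

\begin{ax}\label{imia}
Whenever $|S|=2$, all closed unhappy sets of $\succsim_S$ satisfy IMIA.
\end{ax}

\begin{thm}\label{pair}
(GMS) {\it A complete and transitive preference on $\R^n_+$, $n\geq 3$, is pairwise lexicographic if and only if Axioms \ref{mon}--\ref{imia} hold.}
\end{thm}
\noi{\bf Proof} Apply Theorem \ref{two} to each $\succsim_S$ with $|S|=2$. \qed

\subsection{Nonreversibility under additional attributes}

The last axiom, NRAA, lets a strict comparison on two attributes survive when the remaining attributes move from zero to any common levels.

\begin{ax}\label{nraa}
Whenever $|S|=2$ and $x^S\succ_S y^S$, we have $(x^S,z^{N\sm S})\succ(y^S,z^{N\sm S})$ for every $z^{N\sm S}\in\R^{n-2}_+$.
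\end{ax}

\subsection{The main result}

\begin{thm}\label{main}
(GMS) {\it Let $n\geq 3$ and let $\succsim$ be a complete and transitive preference on $\R^n_+$. Then {\rm (L1)} and {\rm (L2)} are equivalent.}
\begin{enumerate}
\item[(L1)] {\it Axioms \ref{mon}--\ref{nraa} hold.}
\item[(L2)] {\it $\succsim$ is lexicographic.}
\end{enumerate}
\end{thm}
\noi{\bf Proof} (L2)$\Rightarrow$(L1): Let $|S|=2$. A lexicographic preference ranks $(x^S,z^{N\sm S})$ and $(y^S,z^{N\sm S})$ by the most important attribute of $S$ at which they differ, regardless of $z^{N\sm S}$. So Axiom \ref{nraa} holds and $\succsim_S$ is lexicographic. Axioms \ref{mon}--\ref{imia} follow from Theorem \ref{pair}.

(L1)$\Rightarrow$(L2): Let $e_i$ be the $i$-th unit vector. Since $\succsim$ is complete and transitive, we can number the attributes so that
$$e_1\succsim e_2\succsim\cdots\succsim e_n.$$
For $i<j$, the preference $\succsim_{\{i,j\}}$ is lexicographic by Theorem \ref{pair}. Its more important attribute is $i$, because otherwise $e_j\succ e_i$.

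Write $x>_L y$ if $x\neq y$ and $x_i>y_i$ for the smallest $i$ with $x_i\neq y_i$. We show that $x>_L y$ implies $x\succ y$, by induction on the number $k$ of attributes at which $x$ and $y$ differ.

If $k\leq 2$, choose a two-element set $S$ that contains these attributes. Then $x^S\succ_S y^S$ by the above, and $x^{N\sm S}=y^{N\sm S}$. Axiom \ref{nraa} gives $x\succ y$.

If $k\geq 3$, let $i<j$ be the first two attributes at which $x$ and $y$ differ. Define $z$ by
$$z_i=(x_i+y_i)/2,\qquad z_j=y_j,\qquad z_\ell=x_\ell\ \mbox{ for }\ell\neq i,j.$$
Then $x>_L z>_L y$, where the first pair differs at two attributes and the second at $k-1$. The induction hypothesis gives $x\succ z\succ y$.

Conversely, let $x\succ y$. Then $x\neq y$, and $y>_L x$ is impossible because it would give $y\succ x$. Hence $x>_L y$. So $\succ$ coincides with $>_L$, which is (L2). \qed

\section{Discussion on the axioms}\label{disc}

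\subsection{IMIA and the absence of ties}

The proof applies IMIA only to a lower contour set, and only in order to exclude ties. This suggests two substitutes for Axiom \ref{imia}.\footnote{GMS use the label 3A for noncompensation of the induced preferences.}

\begin{newax}{3B}\label{axb}
Whenever $|S|=2$, all closed lower contour sets of $\succsim_S$ satisfy IMIA.
\end{newax}

\begin{newax}{3C}\label{axc}
Whenever $|S|=2$, the preference $\succsim_S$ has no ties.
\end{newax}

\begin{cor}\label{alt}
{\it For a complete and transitive preference on $\R^n_+$, $n\geq 3$, that satisfies Axioms \ref{mon} and \ref{mild}, Axioms \ref{imia}, \ref{axb} and \ref{axc} are equivalent. Hence either of the last two can replace Axiom \ref{imia} in Theorems \ref{pair} and \ref{main}.}
\end{cor}
\noi{\bf Proof} Axiom \ref{imia} implies Axiom \ref{axb} because lower contour sets are unhappy. Axiom \ref{axb} implies Axiom \ref{axc} by Lemma \ref{tie}. Axiom \ref{axc} implies Axiom \ref{imia} by Lemmas \ref{conn} and \ref{nec}. \qed

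\vspace{0.1cm} Without mild continuity, the absence of ties does not imply IMIA.

\begin{ex}
On $\R^2_+$, rank alternatives by $x_1+x_2$, and by $x_1$ when the sums are equal. This preference is complete, transitive and strong monotone and has no ties. The closed unhappy set $\{x\mid x_1+x_2\leq 1\}$ violates IMIA at the pair $(1,0),(0,1)$. Mild continuity fails at the same pair, since $(0,1+\varepsilon)\succ(1,0)\succ(0,1)$ for all $\varepsilon>0$.
\end{ex}

\subsection{Fishburn's noncompensation axiom and mild continuity}

On $\R^2_+$, noncompensation requires all pairs $(x,y)$ with $x_1>y_1$ and $y_2>x_2$ to be ranked alike. This is what connectedness delivers in the proof of Lemma \ref{conn}. If it is assumed outright, the common ranking cannot be indifference, because $(1,0)\sim(0,1)\sim(2,0)$ contradicts strong monotonicity. The last paragraph of that proof then shows, with no use of continuity, that the preference is lexicographic. This is essentially Fishburn's theorem for two attributes. It follows that Axiom \ref{mild} can be omitted from Corollary 3 of GMS, in which noncompensation of the induced preferences takes the place of Axiom \ref{imia}.

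\section*{Appendix}

\noi{\bf Proof of Lemma \ref{nec}} Let attribute $1$ be the more important one. Strong monotonicity is immediate. If $x\succ y$ and $x,y$ are totally different, then $x_1>y_1$. This inequality persists near $x$ and $y$, which gives mild continuity.

Let $x,y$ be totally different points of a closed unhappy set $A$, and put $m=\max\{x_1,y_1\}>0$. Every $z$ with $z_1<m$ lies in $L(x)$ or $L(y)$, and hence in $A$. Being closed, $A$ contains every $z$ with $z_1\leq m$. This covers all the points called for in Definition \ref{dimia}. \qed

\vspace{0.2cm}\noi{\bf Proof of Lemma \ref{tie}} By strong monotonicity neither $x\geq y$ nor $y\geq x$. Since $L(x)=L(y)$, we may exchange $x$ and $y$ if necessary and assume that $x_1>y_1$ and $y_2>x_2$. The set $L(x)$ contains $x$ and $y$, but by strong monotonicity it contains no $(x_1,t)$ with $t>x_2$. So it violates Definition \ref{dimia}(ii).

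To see that $L(x)$ is closed, take $z\notin L(x)$, so that $z\succ x$ and $z\succ y$. We need a neighborhood of $z$ that misses $L(x)=L(y)$. If $z$ is totally different from at least one of $x$ and $y$, mild continuity provides it.

Otherwise $z$ shares one coordinate with $x$ and the other with $y$. As $x\succ(y_1,x_2)$, the only possibility is $z=(x_1,y_2)$. Put $h=(0,(y_2-x_2)/2)$. The point $z-h=(x_1,(x_2+y_2)/2)$ has positive coordinates, is totally different from $y$ and satisfies $z-h\succ x\sim y$. Hence for all $w$ close enough to $z$ we have $w-h\in\R^2_+$ and
$$w\succ w-h\succ y,$$
by strong monotonicity and mild continuity respectively. These $w$ lie outside $L(x)$, as required. \qed

\vspace{0.2cm}\noi{\bf Proof of Lemma \ref{conn}} The set of tradeoffs
$$D=\{(x,y)\in\R^2_+\times\R^2_+\mid x_1>y_1,\ y_2>x_2\}$$
is convex and therefore connected. Since the preference is complete and has no ties, $D$ is the disjoint union of
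$$D_1=\{(x,y)\in D\mid x\succ y\}\quad\mbox{and}\quad D_2=\{(x,y)\in D\mid y\succ x\}.$$
The two alternatives in a tradeoff are totally different, so $D_1$ and $D_2$ are open in $D$ by mild continuity. Thus $D=D_1$ or $D=D_2$.

Suppose $D=D_1$. If $x_1>y_1$, then either $(x,y)\in D$ or $x\geq y$. In both cases $x\succ y$, in the second by strong monotonicity. If $x_1=y_1$, strong monotonicity ranks $x$ and $y$ by attribute $2$. So the preference is lexicographic with attribute $1$ first. If $D=D_2$, the same argument applies with the attributes interchanged. \qed

\section*{References}

\noi Arrow KJ (1951) {\it Social Choice and Individual Values} (Wiley, New York).

\vspace{0.1cm}\noi Eilenberg S (1941) Ordered topological spaces. {\it American Journal of Mathematics} 63(1):39-45.

\vspace{0.1cm}\noi Fishburn PC (1975) Axioms for lexicographic preferences. {\it Review of Economic Studies} 42(3):415-419.

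\vspace{0.1cm}\noi Goswami MP, Mitra M, Sen D (2022) A characterization of lexicographic preferences. {\it Decision Analysis} 19(2):170-187. Preprint arXiv:2108.03280.

\vspace{0.1cm}\noi Lahiri S (2025) Lexicographic preferences over random availability functions. Preprint arXiv:2505.12997.

\vspace{0.1cm}\noi Mitra M, Sen D (2014a) An alternative proof of Fishburn's axiomatization of lexicographic preferences. {\it Economics Letters} 124(2):168-170.

\vspace{0.1cm}\noi Mitra M, Sen D (2014b) Subsistence, saturation and irrelevance in preferences. MPRA Paper No. 60614.

\vspace{0.1cm}\noi Petri H, Voorneveld M (2016) Characterizing lexicographic preferences. {\it Journal of Mathematical Economics} 63:54-61.

\end{document}
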